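# The price of a parameter-free iteration for generalized least squares estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $b=Ax+\varepsilon$, where $A\in\mathbb R^{m\times n}$ has rank $n$ and $\varepsilon$ is Gaussian with a covariance matrix $W$ available only through matrix-vector products. We ask how many products an equivariant estimator needs so that, for every linear function of $x$, its mean square error is at most twice that of generalized least squares. Assume $N=\min\{n,m-n\}\ge\beta\ge10^4$. If the spectrum of $W$ is known to lie in $[1,\beta]$, the answer has order $\sqrt\beta$. If only the bound $\beta$ on its condition number is known, the answer has order

$$\min\Big\{\beta,\ \sqrt\beta+\frac{\ln N}{\ln(2+\ln N/\sqrt\beta)}\Big\}.$$

Thus, in very high dimension, not knowing the scale of $W$ squares the cost. A parameter-free Chebyshev algorithm attains the second term. The conjugate gradient method of Yuan and Iusem can need order $\sqrt\beta\ln(m-n)$ steps when $m-n\ge\beta^4$. For a known spectral interval, the best efficiency with $k$ products is found exactly in the limit $N\to\infty$, extending the Kantorovich inequality.

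*Keywords:* Generalized least squares; Conjugate gradient method; Statistical efficiency; Matrix-vector complexity

*AMS classifications:* 65F20, 62J05

## 1. Introduction

Yuan and Iusem [12] proposed an iteration for the generalized least squares problem

$$\min_{x\in\mathbb R^n}(Ax-b)^TW^{-1}(Ax-b)\tag{1.1}$$

that uses $W$ only in products with vectors. Here $A\in\mathbb R^{m\times n}$ has rank $n<m$, and $W$ is symmetric positive definite. Order the rows so that the leading $n\times n$ block $A_1$ of $A=\binom{A_1}{A_2}$ is nonsingular, and split other vectors accordingly. Put

$$P=A_2A_1^{-1},\qquad Z=\binom{-P^T}{I},\qquad E=Z^TWZ,\qquad c=Z^Tb,$$

$$x(y)=A_1^{-1}\big[b_1-(WZy)_1\big].\tag{1.2}$$

Their method is as follows.

**Algorithm 1.1** (Conjugate gradient algorithm).

(1) Factorize $A_1$ and compute $c$;

(2) Apply $k$ conjugate gradient steps to $Ey=c$, starting from $y^{(0)}=0$;

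(3) Return $x^{(k)}=x(y^{(k)})$.

One argument for this method over SOR is that it has no parameter to be estimated. We study what that property costs when (1.1) is used to estimate $x$ in the model

$$b=Ax+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,W).\tag{1.3}$$

The solution $x^*$ of (1.1) has covariance $C=(A^TW^{-1}A)^{-1}$. By a *$k$-product estimator* we mean a measurable procedure $\hat x$ that knows $A$ and $b$, forms at most $k$ products $Wu$, and is equivariant: $\hat x(b+Az)=\hat x(b)+z$. It may be adaptive, nonlinear and randomized, and other computations are free. Its *excess* $\eta(\hat x;W)$ is the least $\eta$ such that

$$\mathbb E(\hat x-x)(\hat x-x)^T\preceq(1+\eta)C.$$

For $\beta>1$ define

$$\eta_k^\circ(\beta)=\inf_{\hat x}\ \sup_{I\preceq W\preceq\beta I}\eta(\hat x;W),\qquad \eta_k(\beta)=\inf_{\hat x}\ \sup_{\kappa(W)\le\beta}\eta(\hat x;W),$$

where $\kappa$ is the spectral condition number and $\hat x$ ranges over $k$-product estimators, which may use $\beta$. The two problems differ only in whether the scale of $W$ is known.

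For $k=0$, the Kantorovich inequality bounds the excess of ordinary least squares by $(\beta-1)^2/(4\beta)$, whatever the scale [2, 9]. Foschi [6] proved that conjugate gradient iterates of the above kind are unbiased. He bounded their covariance by a trace that involves the whole residual, and observed non-monotone behavior in simulations.

For positive definite linear systems, lower bounds against all matrix-vector algorithms are given in [3, 5]. The optimal order is $\sqrt\beta\ln(1/\epsilon)$ for relative residual $\epsilon$, and the conjugate gradient method attains it without knowing the scale. Missing spectral information is known to obstruct acceleration in certain classes of non-adaptive methods [1]. We show that, for the excess, it obstructs adaptive methods as well.

Our main result, Theorem 5.1, assumes $\min\{n,m-n\}\ge\beta\ge10^4$. It determines within absolute constants the number of products needed for excess at most $1$, with and without the scale. Corollary 5.2 shows that, for $1\le k\le\beta/9$ and sufficiently large $\min\{n,m-n\}$, the quantity $\eta_k(\beta)$ has order $\min\{\beta,\beta^2/k^2\}$. In that regime $\sqrt\beta$ products improve the worst case of ordinary least squares by no more than a constant factor. With the scale known, they give excess below $1$.

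A parameter-free algorithm is constructed in Section 2. Upper bounds on the excess are proved in Section 3, and lower bounds for all estimators in Section 4. Section 5 compares the two minimax problems with each other and with Algorithm 1.1. Section 6 discusses the scope of the results. Arithmetic is exact throughout.

We write $d=m-n$, $N=\min\{n,d\}$ and $\|\cdot\|=\|\cdot\|_2$. The smallest eigenvalue of $W$ is $\mu$, and $\bar\kappa=(1+\|P\|^2)\kappa(W)$. The Chebyshev polynomials are $T_k$ and $U_k$. Finally,

$$\tau(\beta)=\ln\frac{\sqrt\beta+1}{\sqrt\beta-1}\ge\frac2{\sqrt\beta},\qquad\cosh\tau(\beta)=\frac{\beta+1}{\beta-1},\qquad\sinh\tau(\beta)=\frac{2\sqrt\beta}{\beta-1}.$$

## 2. Parameter-free Chebyshev algorithm

Define

$$J=\binom0I\in\mathbb R^{m\times d},\qquad H=Z^TW\binom{A_1^{-T}A^T}{0}\in\mathbb R^{d\times m}.$$

A product with $E$ or $H$ costs one product with $W$. Since $Z^TZ\succeq I$ and $\|Z\|^2=\|AA_1^{-1}\|^2=1+\|P\|^2$, we have

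$$\mu I\preceq E\preceq\mu\bar\kappa I,\qquad\|H\|\le\mu\bar\kappa,\qquad\operatorname{rank}H\le N.\tag{2.1}$$

The first block of $WZ-H^T$ vanishes. Multiplying by $Z^T$, and using $Z^TA=0$ and $Z^TJ=I$, identifies the second block as $E$. Thus

$$H^T=WZ-JE.\tag{2.2}$$

It follows from (1.2) that

$$b-Ax(y)=Jc+H^Ty=J(c-Ey)+WZy.$$

For $y^*=E^{-1}c$ this gives $A^TW^{-1}(b-Ax(y^*))=0$. Hence $x(y^*)=x^*$, and

$$A(x(y)-x^*)=H^T(y^*-y).\tag{2.3}$$

By (2.3), an eigenvalue of $E$ affects the estimate only to the extent that its eigenvector overlaps the range of $H$. We therefore estimate the scale by a power iteration started in that range. Random starts for the power method are analysed in [7]. The recurrence in step (2) below is the fourth-kind Chebyshev iteration of Lottes [8].

**Algorithm 2.1.** Let an integer $j\ge1$ be given.

(1) Draw independent $g_1,g_2,g_3\sim\mathcal N(0,I_m)$ and compute

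$$X=\sum_{i=1}^3\|E^jHg_i\|^2,\qquad\Lambda=(16^jX)^{1/(2j+2)}.$$

If $X=0$, return $x(0)$;

(2) Set $y^{(-1)}=y^{(0)}=0$ and, for $i=0,\dots,j-1$,

$$y^{(i+1)}=y^{(i)}+\frac{2i-1}{2i+3}\big(y^{(i)}-y^{(i-1)}\big)+\frac{8i+4}{(2i+3)\Lambda}\big(c-Ey^{(i)}\big);$$

(3) Return $x(y^{(j)})$.

The algorithm uses at most $4j+3$ products and no prior information about $W$. It is equivariant. For fixed $g_i$ it is linear in $b$, so it is unbiased.

## 3. Variance bounds

We first express the excess in terms of the reduced system and bound the polynomial of Algorithm 2.1. Let

$$G=W^{-1/2}H^TE^{-1/2},\qquad\xi=E^{-1/2}c\sim\mathcal N(0,I_d).$$

**Lemma 3.1.** *For an equivariant estimator,*

$$\mathbb E(\hat x-x)(\hat x-x)^T=C+\mathbb E(\hat x-x^*)(\hat x-x^*)^T.\tag{3.1}$$

*Consequently $\eta(\hat x;W)=\|\mathbb E\,\delta\delta^T\|$, where $\delta=W^{-1/2}A(\hat x-x^*)$. If $\hat x=x(y)$ and $y^*-y=p(E)y^*$ for a possibly random polynomial $p$, then $\delta=Gp(E)\xi$. Moreover,*

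$$G^TG=E^{1/2}J^TW^{-1}JE^{1/2}-I\preceq E/\mu-I.\tag{3.2}$$

**Proof.** The difference $\hat x-x^*$ is unchanged when $Az$ is added to $b$. For fixed $W$, it is therefore a function of $c$ and the random seed. The centered Gaussian vector $x^*-x=CA^TW^{-1}\varepsilon$ is uncorrelated with $c=Z^T\varepsilon$, and hence independent of it. This proves (3.1).

The formula for $\eta$ follows because $W^{-1/2}AC^{1/2}$ has orthonormal columns. The formula for $\delta$ follows from (2.3). Finally, (2.2) gives $HW^{-1}H^T=EJ^TW^{-1}JE-E$, which yields (3.2). □

In [12, (3.15)], $\|\delta\|$ is identified with the $E$-norm of $y^*-y$. That step uses the relation $Zy=W^{-1}(b-Ax(y))$, which holds only at the solution. We use Lemma 3.1 instead.

**Lemma 3.2.** *In Algorithm 2.1, $y^*-y^{(j)}=p_j(E)y^*$, where*

$$\lambda p_j(\lambda)^2\le\frac\Lambda{(2j+1)^2}\quad(0\le\lambda\le\Lambda),\qquad|p_j(\lambda)|\le\frac{(4\lambda/\Lambda)^j}{2j+1}\quad(\lambda>\Lambda).$$

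**Proof.** Step (2) gives $p_{-1}=p_0=1$ and

$$(2i+3)p_{i+1}=(2i+1)(2-4\lambda/\Lambda)p_i-(2i-1)p_{i-1}.$$

With $\lambda=\Lambda\sin^2\psi$, the solution is

$$p_j=\frac{\sin(2j+1)\psi}{(2j+1)\sin\psi}.$$

This proves the first bound. For $\sigma=\sqrt{\lambda/\Lambda}>1$ we have $|p_j|=T_{2j+1}(\sigma)/((2j+1)\sigma)$ and $T_{2j+1}(\sigma)\le4^j\sigma^{2j+1}$, which proves the second. □

**Theorem 3.3.** *For every positive definite $W$, the output of Algorithm 2.1 satisfies*

$$\eta(\hat x;W)\le\frac{10\,\bar\kappa\,N^{1/(2j+2)}}{(2j+1)^2}.\tag{3.3}$$

**Proof.** If $H=0$, then $x(0)=x^*$ by (2.3). Otherwise put $F=\|E^jH\|_F$ and note that $X>0$ almost surely. Since $\Lambda$ is independent of $\xi$, Lemma 3.1 gives $\eta\le\mathbb E\|Gp_j(E)\|^2$.

Split the spectrum of $E$ at $\Lambda$. On the lower part use (3.2), and on the upper part use the definition of $G$. By Lemma 3.2,

$$\|Gp_j(E)\|^2\le\frac1{\mu(2j+1)^2}\Big(\Lambda+\frac{16^jF^2}{\Lambda^{2j+1}}\Big)=\frac{\Lambda(1+F^2/X)}{\mu(2j+1)^2}.$$

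The variable $X/F^2$ is a convex combination of $\chi_3^2$ variables. Thus $\mathbb E(X/F^2)=3$ and, by convexity, $\mathbb E(F^2/X)\le\mathbb E(1/\chi_3^2)=1$.

Let $a=1/(2j+2)\le1/4$. Since $\Lambda\le4X^a$, Jensen's inequality gives

$$\mathbb E\,\Lambda(1+F^2/X)\le4F^{2a}\,\mathbb E\big[(X/F^2)^a+(F^2/X)^{1-a}\big]\le4(3^a+1)F^{2a}\le10F^{2a}.$$

By (2.1), $F^{2a}\le N^a\mu\bar\kappa$. □

Suppose $A=Q\binom T0$ with $Q$ orthogonal. Replacing $b,W,x$ by $Q^Tb,Q^TWQ,Tx$ preserves the spectrum of $W$, the number of products and the excess. In studying $\eta_k^\circ$ and $\eta_k$ we may therefore assume

$$A=\binom{I}{0},\qquad\text{so that}\quad P=0,\quad Z=J,\quad\bar\kappa=\kappa(W).\tag{3.4}$$

**Theorem 3.4.** *For $k\ge0$,*

$$\eta_k^\circ(\beta)\le\frac1{\sinh^2((k+1)\tau(\beta))}.$$

*For $k\ge1$,*

$$\eta_k(\beta)\le\tfrac14\min\{\beta,\beta^2/k^2\}.$$

**Proof.** Assume (3.4) and $I\preceq W\preceq\beta I$, and write $\tau=\tau(\beta)$. As in the matrix Kantorovich inequality [9], we use $\beta W^{-1}\preceq(1+\beta)I-W$. By (3.2),

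$$G^TG\preceq(E-I)(\beta I-E)/\beta.$$

Put $\lambda=\frac{\beta-1}2(\cosh\tau-\cos\phi)$ and $p(\lambda)=U_k(\cos\phi)/U_k(\cosh\tau)$. Then $p$ has degree $k$, $p(0)=1$, and

$$p(\lambda)^2\,\frac{(\lambda-1)(\beta-\lambda)}\beta=\frac{\sin^2(k+1)\phi}{\sinh^2(k+1)\tau}.$$

The estimator $x(y)$ with $y=E^{-1}(I-p(E))c$ takes $k$ products. Lemma 3.1 gives the first bound.

Now suppose only that $\kappa(W)\le\beta$. The estimator for $k=0$ does not use the scale, and has excess at most $\beta/4$. Alternatively, one product gives a Rayleigh quotient $\theta$ of $W$, and the spectrum of $\beta W/\theta$ lies in $[1,\beta^2]$. The remaining $k-1$ products then give excess at most $\sinh^{-2}(k\tau(\beta^2))\le\beta^2/(4k^2)$. □

## 4. Lower bounds

We assume (3.4) and build $W$ from positive definite blocks

$$M_i=\begin{pmatrix}u_i&s_i\\s_i&t_i\end{pmatrix},\qquad i=1,\dots,L,\quad L\le N.$$

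Let $D_u,D_s,D_t$ be the diagonal matrices with these entries, and let $O$ be a uniformly distributed orthogonal matrix of order $L$. On the first $L$ coordinates of $b_1$ and of $b_2$, set

$$W=\begin{pmatrix}OD_uO^T&OD_sO^T\\OD_sO^T&OD_tO^T\end{pmatrix}.\tag{4.1}$$

On all other coordinates let $W$ be the identity.

The first lemma is a version of the reduction to block Krylov methods of Chewi et al. [4]. We prove it because we need the exact degree and a starting vector whose law depends on $W$. Indistinguishability through Wishart matrices also comes from [4], and hidden eigenvalues are used for query lower bounds in [11].

Put $r=2k+1$. Let $g_0\sim\mathcal N(0,D_t)$ and $g_1,\dots,g_r\sim\mathcal N(0,I_L)$ be independent. Write $v_i=(g_{0i},\dots,g_{ri})^T$ and, for a polynomial $f$ in $(u,s,t)$,

$$\Gamma_f=\sum_{i=1}^Lf(M_i)\,v_iv_i^T.$$

**Lemma 4.1.** *Let a $k$-product estimator have excess at most $\eta$ for all matrices (4.1). There are random polynomials $f_0,\dots,f_r$ of total degree at most $k$ with the following properties.*

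(a) *Their coefficients are functions of an independent seed and of the matrices $\Gamma_f$ for monomials $f$ of degree at most $2k$. Neither these functions nor the law of the seed depend on the $M_i$.*

(b) *For each $i$,*

$$e_i=\frac{s_i}{t_i}g_{0i}+\sum_{l=0}^rf_l(M_i)g_{li}\qquad\text{satisfies}\qquad\mathbb Ee_i^2\le\eta\,\frac{\det M_i}{t_i}.\tag{4.2}$$

**Proof.** By equivariance, $\hat x=b_1+z$, where $z$ is the output for the data $(0,b_2)$. The coordinates of $b_2$ on which $W$ is the identity can be included in the seed. We may thus assume $n=d=L$.

Write $b_2=Og_0$, where $g_0$ is independent of $O$. Then

$$x^*=b_1-OD_sD_t^{-1}g_0,\qquad C=O(D_u-D_s^2D_t^{-1})O^T.$$

Apply (3.1) for each $O$. It shows that the coordinates of

$$O^T(\hat x-x^*)=D_sD_t^{-1}g_0+O^Tz$$

satisfy the inequality in (4.2). It remains to represent $O^Tz$.

We generate $O$ as the run proceeds. Keep orthonormal lists $(a_i)$ and $(\tilde a_i)$ with $O\tilde a_i=a_i$. Given the past, $O$ is uniform among the orthogonal matrices with this property. Two operations are needed.

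- To compute $O^Tw$ for $w\notin\operatorname{span}(a_i)$, append the normalized component of $w$ orthogonal to that span. Its preimage is uniform on the unit sphere of $\operatorname{span}(\tilde a_i)^\perp$. Generate it by orthonormalizing the next unused $g_l$ against the $\tilde a_i$.
- To compute $O\tilde w$, proceed in the same way with the lists exchanged, taking the new Gaussian vector from the seed.

Vectors already in the relevant span need no new sample.

The run starts by computing $Og_0$. A product with $(w_1,w_2)$ requires $\tilde w_1=O^Tw_1$ and $\tilde w_2=O^Tw_2$, followed by the images under $O$ of

$$D_u\tilde w_1+D_s\tilde w_2\qquad\text{and}\qquad D_s\tilde w_1+D_t\tilde w_2.$$

At the end we compute $O^Tz$. At most $2k+1$ of the vectors $g_l$, $l\ge1$, are used.

By induction, after $h$ products every $\tilde a_i$ has the form $\sum_lf_l(D_u,D_s,D_t)g_l$ with degrees at most $h$. The orthonormalizations on this side require only inner products of vectors of this form, and these are linear combinations of entries of the $\Gamma_f$. The same inner products and the seed determine the $a_i$, the responses and the subsequent queries. Hence they determine all the polynomial coefficients, including those of $O^Tz$. □

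**Lemma 4.2.** *Let $S$ be a Wishart matrix of order $q$, with $\nu\ge q+4$ degrees of freedom and covariance $\Sigma\succeq I$. For $a\in\mathbb R$ and $v\in\mathbb R^q$, the total variation distance between the laws of $S$ and $S+avv^T$ is at most*

$$\frac{|a|\,\|v\|^2}4\sqrt{\frac2{\nu-q-3}}.$$

**Proof.** A congruence reduces the claim to $\Sigma=I$ without increasing $\|v\|$. The density $\varphi$ is proportional to $(\det S)^{(\nu-q-1)/2}e^{-\operatorname{tr}S/2}$ on the positive definite cone. Extended by zero, it is continuously differentiable. Its logarithmic derivative in the direction $vv^T$ is

$$\tfrac12\big[(\nu-q-1)v^TS^{-1}v-\|v\|^2\big].$$

The variable $\|v\|^2/(v^TS^{-1}v)$ has law $\chi^2_{\nu-q+1}$ [10, Theorem 3.2.12]. The logarithmic derivative therefore has mean zero and standard deviation $\frac12\|v\|^2\sqrt{2/(\nu-q-3)}$. The distance is at most $\frac12|a|\int|\partial_{vv^T}\varphi|$, and the Cauchy–Schwarz inequality completes the proof. □

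We first show that the constant in Theorem 3.4 for a known interval is the best possible as $N\to\infty$.

**Theorem 4.3.** *Let $k\ge0$, and suppose $\nu=\lfloor N/(2k+2)\rfloor\ge2k+4$. Then*

$$\eta_k^\circ(\beta)\ge\Big(1-\frac{2k+3}\nu\Big)\frac1{\sinh^2((k+1)\tau(\beta))}.$$

**Proof.** Write $\tau=\tau(\beta)$. The matrices

$$M(\phi)=\frac{\beta-1}2\begin{pmatrix}\cosh\tau+\cos\phi&\sin\phi\\\sin\phi&\cosh\tau-\cos\phi\end{pmatrix}$$

have eigenvalues $1$ and $\beta$. Take $\nu$ copies at each of the angles $\pm\phi_l$, where $\phi_l=(l-\frac12)\pi/(k+1)$ and $l=1,\dots,k+1$.

Apply Lemma 4.1 to an estimator with worst-case excess $\eta$. Along the curve $M(\phi)$, the function

$$F(\phi)=(s+tf_0)/\sqrt\beta$$

is a trigonometric polynomial of degree at most $k+1$.

Restrict all vectors to the $\nu$ coordinates belonging to one angle $\phi$. Then $\sqrt{t/\beta}\,e$ equals $F(\phi)g_0/\sqrt t$ plus a combination of $g_1,\dots,g_r$. The squared distance $Y$ from $g_0/\sqrt t$ to the span of $g_1,\dots,g_r$ has law $\chi^2_{\nu-r}$. Therefore $|F(\phi)|\le\sqrt{t/\beta}\,\|e\|\,Y^{-1/2}$. By (4.2) and the Cauchy–Schwarz inequality,

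$$\mathbb E|F(\pm\phi_l)|\le\sqrt{\frac{\eta\nu}{\nu-2k-3}}.\tag{4.3}$$

The odd part of $F$ is $\sin\phi\,Q(\cos\phi)$ with $\deg Q\le k$. At $\phi=\pm\mathrm i\tau$ we have $t=0$ and $s=\pm\mathrm i\sqrt\beta$. Hence $\sinh\tau\,Q(\cosh\tau)=1$. Lagrange interpolation at the points $\cos\phi_l$ gives

$$1=\sinh\tau\,Q(\cosh\tau)=\sum_lw_l\sin\phi_l\,Q(\cos\phi_l)=\sum_lw_l\frac{F(\phi_l)-F(-\phi_l)}2,$$

with deterministic weights $w_l$ of sign $(-1)^{l-1}$. The same interpolation formula applied to $U_k$ shows that $\sum_l|w_l|=\sinh(k+1)\tau$. Take absolute values and expectations, and use (4.3). □

For the second bound, we hide one block among many well-conditioned ones. It may lie far above or far below them. The estimator cannot tell which, so a single polynomial has to serve both cases.

**Theorem 4.4.** *Let $k\ge1$, $4\le R\le\beta/2$, $40k^2\le R\beta$ and $N\ge(4R)^{14k}$. Then*

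$$\eta_k(\beta)\ge\frac1{2000}\min\Big\{\beta,\frac{\beta R}{k^2}\Big\}.$$

**Proof.** Put

$$\gamma=\max\Big\{\frac2\beta,\frac{20k^2}{R\beta}\Big\}\le\frac12,\qquad\varrho=1-\gamma,\qquad B=4R,\qquad\nu=\lceil B^{13k}\rceil.$$

Let $\theta_0<\dots<\theta_k$ be the Chebyshev extreme points of the interval with endpoints $\theta_0=5/(\gamma\beta)$ and $\theta_k=R$. Note that $R/\theta_0\ge4k^2$.

*The matrices.* All blocks have $u=t$, so we describe a block by the pair $(t,s)$. Take $\nu$ copies of each point of the grid

$$\mathcal Z=\{(3+i/k,\ j/k):\ i,j\in\mathbb Z,\ |i|,|j|\le k\}.$$

Add one exceptional block $(\theta,\sigma\varrho\theta)$, where $\theta\in\{\theta_0,\dots,\theta_k\}$ and $\sigma=\pm1$. The number of blocks is

$$L=(2k+1)^2\nu+1\le B^{14k}\le N.$$

The grid blocks have eigenvalues in $[1,5]$. The exceptional block has eigenvalues $\gamma\theta$ and $(2-\gamma)\theta$. Thus

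$$\kappa(W)\le\max\{5,\ 2\theta,\ 5/(\gamma\theta),\ 2/\gamma\}\le\beta.$$

Fix an estimator whose excess is at most $\eta$ whenever $\kappa(W)\le\beta$.

*The information available.* For $z\in\mathcal Z$, let $S_z$ be the sum of $v_iv_i^T$ over the copies of $z$. These are independent Wishart matrices of order $2k+2$, with $\nu$ degrees of freedom and covariance at least $I$. Let $v_*$ be the vector $v_i$ of the exceptional block, and let $\ell_z$ be the tensor-product Lagrange basis of $\mathcal Z$. For $\deg f\le2k$,

$$\Gamma_f=\sum_{z\in\mathcal Z}f(z)\big[S_z+\ell_z(\theta,\sigma\varrho\theta)\,v_*v_*^T\big].\tag{4.4}$$

By Lemma 4.1(a), the polynomials $f_l$ are determined by the seed and the tuple of bracketed matrices.

For the $2k+1$ nodes $j/k$, the sum of the absolute values of the Lagrange polynomials at a point of $[-R,R]$ is at most

$$(R+1)^{2k}\sum_{j=-k}^k\frac{k^{2k}}{(k+j)!\,(k-j)!}=(R+1)^{2k}\frac{(2k)^{2k}}{(2k)!}\le(\mathrm e(R+1))^{2k}\le B^{2k}.$$

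Since $|\theta-3|\le R$ and $\varrho\theta\le R$, it follows that

$$\sum_z|\ell_z(\theta,\sigma\varrho\theta)|\le B^{4k}.\tag{4.5}$$

*A coupling.* Let $\zeta_0,\dots,\zeta_r$ be independent standard normal variables. Consider $4(k+1)$ experiments, indexed by $\theta$, $\sigma$ and a further sign $\sigma'$. They share the seed, and in each we take

$$v_*=(\sigma'\sqrt\theta\,\zeta_0,\zeta_1,\dots,\zeta_r)^T.$$

Each experiment has the law required in Lemma 4.1, and $\mathbb E\|v_*\|^2\le R+2k+1$.

Conditionally on $\zeta$, couple each bracketed tuple in (4.4) maximally with one common tuple distributed as $(S_z)$. Let $\Omega$ be the event that all the tuples agree. Lemma 4.2, (4.5) and a union bound give

$$\mathbb P(\Omega^c)\le(k+1)(R+2k+1)B^{4k}\sqrt{\frac2{\nu-2k-5}}\le2B^{5k-13k/2}\le\frac1{32}.$$

Here we used $(k+1)(R+2k+1)\le4^kR\le B^k$, $\nu-2k-5\ge\nu/2$ and $B\ge16$. In particular,

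$$\mathbb E\big[|\zeta_0|1_\Omega\big]\ge\sqrt{2/\pi}-\sqrt{1/32}>\tfrac12.\tag{4.6}$$

*The common polynomial.* On $\Omega$, all experiments produce the same $f_0,\dots,f_r$. Define

$$p(t)=1+\frac{f_0(t,\varrho t)-f_0(t,-\varrho t)}{2\varrho}.$$

Then $\deg p\le k$ and $p(0)=1$. Let $e(\theta,\sigma,\sigma')$ be the error (4.2) of the exceptional block. On $\Omega$,

$$\frac14\sum_{\sigma,\sigma'}\sigma\sigma'\,e(\theta,\sigma,\sigma')=\varrho\sqrt\theta\,p(\theta)\zeta_0.$$

Each of the four errors has second moment at most $\eta\theta(1-\varrho^2)\le2\gamma\eta\theta$. Since $\varrho\ge1/2$,

$$\mathbb E\big[|p(\theta_i)\zeta_0|1_\Omega\big]\le\sqrt{8\gamma\eta},\qquad i=0,\dots,k.\tag{4.7}$$

Interpolation at zero gives $1=\sum_iw_ip(\theta_i)$, with deterministic weights of alternating signs. Applying the same formula to the Chebyshev polynomial of $[\theta_0,R]$ yields

$$\sum_i|w_i|=\cosh\big(k\tau(R/\theta_0)\big)\le\cosh\Big(2k\operatorname{artanh}\frac1{2k}\Big)\le\cosh(\ln3)=\frac53.$$

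By (4.6) and (4.7), $\frac12\le\frac53\sqrt{8\gamma\eta}$. Hence $\eta\ge9/(800\gamma)$, which implies the assertion. □

## 5. Comparison results

Let $K^\circ$ and $K$ be the least $k$ for which $\eta_k^\circ(\beta)\le1$ and $\eta_k(\beta)\le1$, respectively. Put

$$\Phi=\sqrt\beta+\frac{\ln N}{\ln(2+\ln N/\sqrt\beta)}.$$

**Theorem 5.1.** *If $N\ge\beta\ge10^4$, then*

$$\tfrac18\sqrt\beta<K^\circ\le\tfrac12\sqrt\beta,\qquad\tfrac1{500}\min\{\beta,\Phi\}\le K\le13\min\{\beta,\Phi\}.$$

*After the reduction (3.4), Algorithm 2.1 with $j=\lceil3\Phi\rceil$ has excess below $1$ whenever $\kappa(W)\le\beta$, and uses at most $13\Phi$ products.*

**Proof.** Theorem 3.4 gives $K^\circ\le\sqrt\beta/2$ and $K\le\lceil\beta/2\rceil$.

If $k\le\sqrt\beta/8$, then in Theorem 4.3 we have $\nu\ge3\sqrt\beta$, $2k+3\le0.3\sqrt\beta$ and $(k+1)\tau(\beta)\le0.3$. Thus $\eta_k(\beta)\ge\eta_k^\circ(\beta)>1$.

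Put $y=\ln N/\sqrt\beta$. From $\ln(2+y)\le\sqrt{2+y}$ we obtain $\Phi^2\ge\beta(2+y)/2$. For $j=\lceil3\Phi\rceil$ it follows that

$$N^{1/(2j+2)}\le(2+y)^{1/6},\qquad(2j+1)^2\ge18\beta(2+y).$$

The bound (3.3) is then below $1$, and $4j+3\le13\Phi$.

It remains to exclude $\sqrt\beta/8<k\le\min\{\beta,\Phi\}/500$. For such $k$, let $w=k/\sqrt\beta$. Then

$$\frac18<w\le\frac1{500}\Big(1+\frac y{\ln(2+y)}\Big),\qquad\text{and hence}\qquad w\le\frac y{250\ln(2+y)}\le y.$$

Choose $R=4000w^2$. We have $4\le R\le\beta/2$ and $40k^2\le R\beta$. Also $4R\le16000y^2\le(2+y)^{16}$, so

$$14k\ln(4R)\le224\,w\sqrt\beta\,\ln(2+y)\le\ln N.$$

Theorem 4.4 now gives $\eta_k(\beta)\ge2$. □

**Corollary 5.2.** *For fixed $\beta>1$ and $k\ge0$,*

$$\lim_{N\to\infty}\frac1{1+\eta_k^\circ(\beta)}=\tanh^2\big((k+1)\tau(\beta)\big).\tag{5.1}$$

*If $1\le k\le\beta/9$ and $N\ge(2\beta)^{14k}$, then*

$$\tfrac1{4000}\min\{\beta,\beta^2/k^2\}\le\eta_k(\beta)\le\tfrac14\min\{\beta,\beta^2/k^2\}.$$

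**Proof.** Combine Theorem 3.4 with Theorem 4.3, and with Theorem 4.4 for $R=\beta/2$. □

For $k=0$, the right-hand side of (5.1) is the Kantorovich efficiency $4\beta/(\beta+1)^2$.

We now turn to Algorithm 1.1. Its polynomial $p$ minimizes $\|p(E)\xi\|$ subject to $\deg p\le k$ and $p(0)=1$. One eigendirection can contribute little to this norm and still carry the whole estimation error.

**Theorem 5.3.** *If $\bar\kappa>1$, the iterates of Algorithm 1.1 satisfy*

$$\eta(x^{(k)};W)\le\frac{(\bar\kappa-1)\,d}{\cosh^2(k\tau(\bar\kappa))}.\tag{5.2}$$

*Conversely, assume (3.4). Let $1<a<\lambda<\beta$, and define $\omega>0$ by $\cosh\omega=(2\lambda-a-1)/(a-1)$. Suppose that*

$$d\ge6k\ge6,\qquad d\sinh^2\omega\ge2\beta^2\cosh^2k\omega.\tag{5.3}$$

*Then there is $W$ with $I\preceq W\preceq\beta I$ such that*

$$\eta(x^{(k)};W)\ge\frac{(\lambda-1)(\beta-\lambda)}{11\beta}\,\frac{\cosh^2k\omega}{\cosh^2(k\tau(a))}.\tag{5.4}$$

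**Proof.** The Chebyshev bound gives $\|p(E)\xi\|\le\|\xi\|/\cosh(k\tau(\bar\kappa))$. Together with (3.2), this proves (5.2).

For the converse, couple the first coordinates of $b_1$ and $b_2$ by a block with eigenvalues $1,\beta$ and lower diagonal entry $\lambda$. Let $W$ be the identity on the rest of $b_1$. On the rest of $b_2$, let it be diagonal, with entries the $k$ Chebyshev zeros $\theta_i$ of $[1,a]$, each repeated at least $\nu=\lfloor(d-1)/k\rfloor$ times. By Lemma 3.1,

$$\eta(x^{(k)};W)=\frac{(\lambda-1)(\beta-\lambda)}\beta\,\mathbb E\big[\xi_1^2p(\lambda)^2\big].$$

The polynomial $p$ minimizes $\xi_1^2p(\lambda)^2+\sum_iY_ip(\theta_i)^2$, where the $Y_i$ are chi-square variables with at least $\nu$ degrees of freedom, independent of $\xi_1$. Let $\ell_i$ be the Lagrange basis at the $\theta_i$. The values $p(\theta_i)$ are free, and

$$p(\lambda)=\pi_0+\sum_ih_ip(\theta_i),\qquad\pi_0=\prod_i(1-\lambda/\theta_i),\qquad h_i=\frac{\lambda\ell_i(\lambda)}{\theta_i}.$$

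Minimizing the quadratic gives

$$p(\lambda)=\frac{\pi_0}{1+\xi_1^2Y},\qquad Y=\sum_i\frac{h_i^2}{Y_i},\qquad|\pi_0|=\frac{\cosh k\omega}{\cosh(k\tau(a))}.$$

If $\cos\phi_i$ is the zero of $T_k$ corresponding to $\theta_i$, then

$$|\ell_i(\lambda)|=\frac{\cosh k\omega\,\sin\phi_i}{k(\cosh\omega-\cos\phi_i)}\le\frac{\cosh k\omega}{k\sinh\omega}.$$

Since $k(\nu-2)\ge d-3k\ge d/2$, condition (5.3) implies $\mathbb EY\le1$. Jensen's inequality in $Y$ now yields

$$\mathbb E\frac{\xi_1^2}{(1+\xi_1^2Y)^2}\ge\mathbb E\frac{\xi_1^2}{(1+\xi_1^2)^2}\ge\frac4{25}\,\mathbb P\big(\tfrac12\le|\xi_1|\le2\big)>\frac1{11}.\qquad\square$$

**Corollary 5.4.** *Assume (3.4) and $\beta\ge50$, and consider all $W$ with $I\preceq W\preceq\beta I$.*

(a) *The worst-case excess of $x^{(k)}$ is greater than $1$ if*

$$1\le k\le\frac{\ln(2d/\beta^3)}{2\tau(\beta-25)},$$

*and is at most $1$ if $k\ge\ln(4\beta d)/(2\tau(\beta))$. Both thresholds equal $(\frac14+o(1))\sqrt\beta\ln d$ when $\beta\to\infty$ and $\ln d/\ln\beta\to\infty$.*

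(b) *For fixed $\beta$ and all large $d$, some $W$ and $k$ give excess at least $c_\beta d^{1-\epsilon_\beta}$, where $c_\beta>0$ and*

$$\epsilon_\beta=\frac{\tau((\beta+3)/4)}{\operatorname{arccosh}3}=O(\beta^{-1/2}).$$

*The excess of $x^{(0)}$ is always at most $\beta/4$.*

**Proof.** The upper bound in (a) follows from (5.2). For the lower bound take $a=\beta-25$ and $\lambda=a+1$. Then $\omega=\tau(a)$ and $\sinh^2\omega\ge4/\beta$. The restriction on $k$ implies (5.3), and the right-hand side of (5.4) is $24(\beta-25)/(11\beta)>1$.

For (b), take $a=(\beta+3)/4$ and $\lambda=(\beta+1)/2$, so that $\cosh\omega=3$. Choose the largest $k$ with $\cosh^2k\omega\le4d/\beta^2$. For large $d$, condition (5.3) holds, and $\cosh^2k\omega$ is at least a constant depending on $\beta$ times $d$. Insert

$$\cosh^2(k\tau(a))\le(4\cosh^2k\omega)^{\epsilon_\beta}$$

into (5.4). The bound for $x^{(0)}$ is the case $k=0$ of Theorem 3.4. □

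## 6. Remarks and conclusions

The full loss from $\sqrt\beta$ to $\beta$ products requires $\ln N$ to be at least of order $\beta\ln\beta$. It shows that no bound of order $\sqrt\beta$ can be both scale-free and dimension-free, but it does not describe problems of practical size.

For those, the relevant comparison is between an additive and a multiplicative logarithm. After the reduction (3.4), Algorithm 2.1 reaches excess $1$ in $O(\sqrt\beta+\ln N)$ products. Algorithm 1.1 can need order $\sqrt\beta\ln(m-n)$ when $m-n\ge\beta^4$, even for $n=1$. Before that point, its iterates can be worse than its starting value by a power of $m-n$.

These are worst-case statements, and the matrices in Corollary 5.4 depend on $k$. On a favorable spectrum the conjugate gradient method may be much faster. Algorithm 2.1 also requires its number of steps to be fixed in advance.

Theorems 3.3 and 3.4 concern estimators that are linear in $b$ once the seed is fixed. Their bounds therefore hold for any centered errors with covariance proportional to $W$, with $C$ scaled accordingly. The lower bounds use Gaussian errors and equivariance. We have not determined whether (5.1) remains the exact limit when $n$ is fixed and only $m$ grows, nor the sharp constants when the scale is unknown.
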